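# When does delay SGD forget its starting point? A sharp learning-rate threshold for workers of unequal speed

Claude

*Autonomous unpublished manuscript*

## Abstract

In delay SGD, a parameter server applies stale gradients from $k$ workers. Weighted parallel SGD (WP-SGD) averages the outputs of several such servers, and its analysis needs each server to forget its starting point. We determine when this happens for workers of arbitrary speeds. For $L$-smooth, strongly convex losses with condition number $\kappa\to\infty$, the critical learning rate is
$$\frac{C_*+o(1)}{(k-1)L\sqrt\kappa},\qquad C_*=\min_{0<\theta\le\pi}\frac{2\theta}{\sin^2(\theta/2)}=5.520\ldots,$$
uniformly in $k\ge2$. Below this value, two runs on the same samples converge to each other, whatever the delays and the dimension. Above it, a run with independent sampling and constant worker speeds can keep a fixed initialization bias for a time exponential in the dimension. Averaging over servers or over time does not remove this bias. Workers of equal speed tolerate a learning rate of order $1/(kL)$, so unequal speeds cost a factor of order $\sqrt\kappa$.

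## 1. Introduction

Training a model on $m$ samples means solving
$$\min_{w\in\mathbb R^d}c(w)=\frac1m\sum_{i=1}^m c^i(w).\tag{1}$$
We assume that each $c^i$ is twice continuously differentiable, with
$$\lambda I\preceq\nabla^2c^i\preceq LI,\qquad \lambda>0,\qquad\kappa=L/\lambda.\tag{2}$$

For $\eta\le1/L$, a step of sequential stochastic gradient descent (SGD) is a contraction with rate $1-\eta\lambda$. The law of the iterate therefore tends to a distribution $D^*_\eta$ that does not depend on the starting point. SimuParallel SGD [2] and the WP-SGD algorithm of Cheng, Li and Zhang [1] both rest on this fact. Contraction removes the initialization bias, and averaging removes the variance.

Cheng, Li and Zhang also propose to let each node of WP-SGD be a parameter server running delay SGD. With delay $\tau_n$ and sample $i_n$, the iteration step is
$$w_{n+1}=w_n-\eta\nabla c^{i_n}(w_{p(n)}),\qquad p(n)=n-\tau_n.\tag{3}$$

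> **Algorithm 1: Delay SGD**
>
> **Input:** losses $c^1,\dots,c^m$, learning rate $\eta$, starting point $w_0$, $k$ workers.
>
> **Each worker, repeatedly:** read the server's model, compute the gradient of one sample there, and send it.
>
> **Server:** apply each gradient by (3) when it arrives.

To obtain contraction, they add a *Check* function that rejects some updates. They observe that *Check* may reject every sample, and so regard the resulting algorithm as theoretical only [1, Section 4.2]. This suggests the question studied here:

*For which learning rates does delay SGD forget its starting point, with no Check and with workers of arbitrary speeds?*

The answer comes from a competition between two effects on the difference of two runs. A fast worker can turn this difference through an angle $\theta$, but shrinks it by a fraction of at least about $2\theta/\sqrt\kappa$ in doing so. A slow gradient, read before the turn and applied after it, can lengthen it by a fraction of about $\eta L\sin^2(\theta/2)$. With $k-1$ slow workers, the effects first balance at
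$$(k-1)\,\eta L\sqrt\kappa=C_*.\tag{4}$$

Our contributions are the following.

1. We prove that below (4), delay SGD forgets its starting point for every schedule and every order of the samples (Theorem 1). The condition on $\eta$ involves no bound on the delays.
2. We prove that above (4), delay SGD can remember its starting point for $e^{\Omega(d)}$ steps (Theorem 2). The example uses independent sampling, bounded noise and constant worker speeds. Its iterates stay bounded, and two workers suffice.
3. We derive the consequences for WP-SGD (Deductions 1 and 2).

Section 2 discusses earlier work. Section 3 states the two sides of the threshold, and Section 4 applies them. All proofs are in the Appendix.

## 2. Related work

**Convergence of delay SGD.** The analyses of Langford et al. [3] and of Hogwild! [4] restrict the learning rate through the maximum delay $M$. Koloskova et al. [5] allow a constant learning rate of order $1/(L\sqrt{kM})$. They and Mishchenko et al. [6] remove $M$ by adapting the rate to the delay or by assuming bounded gradients. Feyzmahdavian and Johansson [7] treat convex and strongly convex losses, and a recent preprint [8] shows that delay-independent constant rates suffice.

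These results bound the loss or the gradient norm by a decaying term plus a noise floor. They do not say whether the error inside the noise floor depends on the starting point. That error is what averaging is meant to reduce.

**Contraction and stability.** Contraction of sequential SGD underlies the theory of $D^*_\eta$ [2, 9] and the stability bounds of Hardt et al. [10]. For delay SGD, Regatti et al. [11] give stability bounds that deteriorate quickly with the delay. Deng et al. [12] give sharper ones for quadratic losses with bounded delays. The closest statement to Theorem 1 is Lemma 4 of [1], which needs both a delay bound and *Check*. We know of no earlier threshold for forgetting under arbitrary worker speeds.

**Techniques we build on.** Momentum methods can cycle [13, 14] or be unstable [15] on convex losses. As in [14], we construct a planar cycle and then a loss that realizes it. Turning a vector at little cost through many small contractions is familiar from products of projections [16]. Our Lyapunov function is of Lyapunov–Krasovskii type. The new ingredients are the metric that gives the exact constant, and the use of gradient noise as a clock.

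## 3. Proof and analysis

### 3.1 Notation and definitions

**Definition 1** (schedule). A $k$-worker schedule is a sequence $p(n)\in\{0,\dots,n\}$ such that, for every $n$, the set
$$J_n=\{j>n:\ p(j)\le n\}$$
has at most $k-1$ elements.

The set $J_n$ lists the gradients being computed while update $n$ is applied. Every execution of Algorithm 1 gives a schedule.

**Definition 2** (independent sampling). The schedule is fixed in advance, and the indices $i_n$ are independent and uniform on $\{1,\dots,m\}$.

| Notation | Definition |
|---|---|
| $k\ge2$ | number of workers of one server |
| $\ell$ | $k-1$ |
| $M$ | upper bound on the delays, when there is one |
| $\mathcal H$ | symmetric matrices with spectrum in $[\lambda,L]$ |
| $\angle(x,y)$ | angle between two vectors, in $[0,\pi]$; zero if either vanishes |
| $\gamma_*$ | $\max_{0<\theta\le\pi}\sin^2(\theta/2)/\theta=0.3623\ldots$ |
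| $\theta_*$ | the maximizer $2.3311\ldots$, which solves $\tan(\theta/2)=\theta$ |
| $C_*$ | $2/\gamma_*$ |

*Table 1: Notation.*

### 3.2 The contraction framework

Following [2], we compare two runs $w_n,w_n'$ with the same schedule and samples. Integrating the Hessian along a segment shows that $e_n=w_n-w_n'$ satisfies
$$e_{n+1}=e_n-\eta H_ne_{p(n)},\qquad H_n\in\mathcal H.\tag{5}$$
Without delays, and with $\eta\le1/L$, every step shrinks $\|e_n\|$. With delays a step may increase it, so the copies held by the workers must also be taken into account.

### 3.3 Analysis below the threshold

We add to $\|e_n\|$ the distances from $e_n$ to the workers' copies. Lemma 1 reduces the decay of this sum to an inequality about one update.

**Lemma 1.** Let $\rho$ be a metric on $\mathbb R^d$, and let $\gamma,\delta>0$ with $\gamma+\delta\le3$. Suppose that for all $x,y\in\mathbb R^d$ and $H\in\mathcal H$, the point $y^+=y-\eta Hx$ satisfies
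$$\|y^+\|-\|y\|+\delta\eta\lambda\|y\|+(\gamma+2\delta)\,\ell\eta L\,\rho(y,y^+)\le\gamma\eta L\,\rho(x,y).\tag{6}$$
Then every solution of (5), under every $k$-worker schedule, satisfies
$$\|e_n\|\le\|e_0\|,\qquad\sum_{n\ge0}\|e_n\|\le\frac{\|e_0\|}{\delta\eta\lambda}.\tag{7}$$
If the delays are at most $M$, then also
$$\|e_n\|\le(1+\delta/4)^{-\lfloor n/T\rfloor}\|e_0\|,\qquad T=M+\lceil1/(\eta\lambda)\rceil.\tag{8}$$

The Euclidean metric gives the right order for every $\kappa$.

**Lemma 2.** If $k\eta L\sqrt\kappa\le1/6$, then (6) holds for the Euclidean metric with $\gamma=5/2$ and $\delta=1/4$.

For the exact constant, we measure turns along spheres and make radial shortcuts expensive.

**Lemma 3.** The function
$$\rho(x,y)=\min\{\|x\|,\|y\|\}\,\angle(x,y)+8\,\bigl|\|x\|-\|y\|\bigr|\tag{9}$$
is a metric. For every $0<C<C_*$ there are $\delta(C)\in(0,1/2)$ and $\kappa_0(C)$ such that (6) holds for this metric, with $\gamma=\gamma_*+\delta$, whenever $\kappa\ge\kappa_0$ and $\ell\eta L\sqrt\kappa\le C$.

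Combining (5) with Lemmas 1–3 gives the first half of the result.

**Theorem 1.** Assume one of the following:

- (i) $k\eta L\sqrt\kappa\le1/6$, and $\delta=1/4$;
- (ii) $(k-1)\eta L\sqrt\kappa\le C<C_*$, $\kappa\ge\kappa_0(C)$, and $\delta=\delta(C)$.

Then, for every dimension, dataset satisfying (2), $k$-worker schedule and sample sequence, the difference of two runs satisfies (7). If the delays are at most $M$, it also satisfies (8).

For periodic schedules, this recovers the fixed-point distribution used in [1, 2], with one distribution for each phase.

**Corollary 1.** In Theorem 1, assume independent sampling and $p(n+T_0)=p(n)+T_0$ for all $n\ge n_0$. For each $j$, the law of $w_{j+tT_0}$ converges geometrically in the 1-Wasserstein distance as $t\to\infty$. The limit does not depend on $w_0$.

### 3.4 Analysis above the threshold

We use one fast worker and $\ell$ slow workers.

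**Definition 3** (the schedule $\mathcal S_P$). Round $i=0,1,\dots$ consists of $P_i$ updates by the fast worker, followed by one update by each slow worker. Here $P_i=P$ for even $i$ and $P_i=P+1$ for odd $i$. Initially all workers read $w_0$. Afterwards the fast worker reads immediately after each of its own updates, and the slow workers read at the start of each round.

This schedule arises when a gradient takes time $1$ on the fast worker and time $P+\frac12$ on the others. The slow gradients arrive together and are all applied before the server replies. Ties with the fast worker are resolved in its favor. The maximum delay is $P+\ell$.

Position $(i,0)$ is the start of round $i$, and position $(i,j)$ follows its $j$th fast update. These are exactly the times at which the model is read. We give such a time $n$ the *label* $\alpha(n)=(i\bmod2,\ j)$, except that time $0$ has its own label $\star$. There are finitely many labels.

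The construction has two parts. First, if the Hessian may depend on the label, an error can swing back and forth along an arc forever.

**Lemma 4.** Let $C>C_*$ and $\ell\eta L\sqrt\kappa=C$, with $\kappa$ sufficiently large in terms of $C$. Put $P=1+\lceil\theta_*\ell\kappa/C\rceil$. There are vectors $v_\alpha\in\mathbb R^2$, symmetric matrices $H_\alpha$ with spectrum in $(\lambda,L)$, and a solution of
$$v^\circ_{n+1}=v^\circ_n-\eta H_{\alpha(p(n))}v^\circ_{p(n)}$$
under $\mathcal S_P$, such that $v^\circ_n=v_{\alpha(n)}$ at every read time. For all $n$, we have $1/2\le\|v_n^\circ\|\le3/2$, and the first coordinate of $v_n^\circ$ is at least $1/3$.

Lemma 4 already shows that $C_*$ is optimal in Theorem 1, even for the linear models of [1]. Put
$$x_\alpha=\frac{(H_\alpha-\lambda I)v_\alpha}{\langle(H_\alpha-\lambda I)v_\alpha,v_\alpha\rangle^{1/2}}.$$
Then $\|x_\alpha\|^2\le L-\lambda$ and $(\lambda I+x_\alpha x_\alpha^\top)v_\alpha=H_\alpha v_\alpha$. So $v_n^\circ$ and the zero sequence are two runs of ridge regression on the same samples.

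That example chooses the order of the samples. Under independent sampling, the loss must instead recover the label from the model itself. The second part of the construction shows that the variance of the accumulated noise determines the label.

**Lemma 5.** Let $P\ge3$, and let $q\in(0,1)$ be transcendental with $\ell(1-q)+q^{P-1}<1$. Under $\mathcal S_P$, consider
$$U_{n+1}=U_n-(1-q)U_{p(n)}+\xi_n.\tag{10}$$

- (a) There is a constant $K_0$ such that $\sup_n\|U_n\|\le K_0(\|U_0\|+\sup_n\|\xi_n\|)$, in any dimension.
- (b) Let $U_0=0$ and let the $\xi_n$ be independent uniform signs. The closures $\Sigma_\alpha$ of the sets $\{\mathbb EU_n^2:\alpha(n)=\alpha\}$ are compact and pairwise disjoint.

In high dimension, the mean square of many independent copies of $U_n$ stays close to $\mathbb EU_n^2$. A fixed loss can read this clock and switch on the matrix $H_\alpha$. This gives the second half of the result.

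**Theorem 2.** For every $C>C_*$ there is $\kappa_1(C)$ with the following property. Suppose that $k\ge2$, $\kappa\ge\kappa_1$ and
$$C/\sqrt\kappa\le(k-1)\eta L\le1.$$
Then there are a schedule $\mathcal S_P$ with delays at most $(k-1)\kappa$ and constants $\epsilon,\beta,K>0$, all independent of $d$, such that for every $d\ge3$ there exist:

- a finite dataset satisfying (2), with minimizer $0$ and $\|\nabla c^i-\nabla c\|\equiv1$;
- a unit vector $\mathbf n$ and a ball $\mathcal B\subset\mathbb R^d$ of radius $\beta$.

Under independent sampling, they satisfy:

- (a) If $w_0=0$, then $\mathbb Ew_n=0$ and $\langle w_n,\mathbf n\rangle=0$ for all $n$.
- (b) If $w_0\in\mathcal B$, then for every $N$,
$$\Pr\bigl[\langle w_n,\mathbf n\rangle\ge\epsilon\ \text{ for all }n\le N\bigr]\ge1-2Ne^{-\beta d}.$$
- (c) In both cases, $\|w_n\|\le K$ for all $n$.

## 4. Running WP-SGD over delay SGD without Check

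### 4.1 Combining the servers

Suppose that $S$ servers run Algorithm 1 independently from a common starting point, and that server $j$ makes $t_j$ updates. The output is $\hat w=\sum_ja_jw^{(j)}_{t_j}$, where the weights $a_j\ge0$ are fixed and sum to one. The weights of WP-SGD are one such choice.

**Deduction 1.** Suppose that each server satisfies the assumptions of Theorem 1, with delays at most $M_j$. Put $T_j=M_j+\lceil1/(\eta\lambda)\rceil$. Replacing $w_0$ by $w_0'$ changes $\hat w$ by at most
$$\|w_0-w_0'\|\sum_ja_j(1+\delta/4)^{-\lfloor t_j/T_j\rfloor}.$$

**Deduction 2.** Let each server run the example of Theorem 2, with $d$ sufficiently large. If $w_0=0$ and the weights are equal, then $\mathbb Ec(\hat w)-\min c\le LK^2/(2S)$. If $w_0\in\mathcal B$ and all $t_j\le e^{\beta d/2}$, then
$$\mathbb Ec(\hat w)-\min c\ge\lambda\epsilon^2/8$$
for every $S$ and all weights. The lower bound also holds if each server returns a fixed convex combination of its iterates.

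### 4.2 Limiting the delay

For comparison, the usual energy argument (compare [5, 7]) covers moderate delays.

**Lemma 6.** If the delays are at most $M$, where $1\le M\le k\kappa$, and if $\eta L\sqrt{kM}\le1/2$, then $\|e_n\|^2\le(1-\eta\lambda)^n\|e_0\|^2$.

Workers of equal speed have $M=k-1$, so they forget their starting point when $\eta\le1/(2kL)$. The same holds for unequal workers if the server discards gradients with delay above $k$, as in [5]. In between, the order of the threshold is as follows.

**Deduction 3.** Let $M\ge1$ and $\kappa_M=\min\{\kappa,M/k\}$. If $k\eta L\sqrt{\kappa_M}\le1/6$, then two runs with delays at most $M$ converge to each other geometrically. If $\kappa_M\ge\kappa_1(6)$ and $6/\sqrt{\kappa_M}\le(k-1)\eta L\le1$, then the conclusion of Theorem 2 holds with delays at most $M$.

Thus longer delays lower the threshold only until $M$ is of order $k\kappa$.

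## 5. Conclusion

With workers of arbitrary speeds, delay SGD is guaranteed to forget its starting point up to the learning rate $(C_*+o(1))/((k-1)L\sqrt\kappa)$. Below this rate, forgetting needs no *Check*. Above it, the runs can stay bounded and still share a bias that no number of servers averages away.

These are worst-case statements about smooth losses. The constants $\epsilon$ and $\beta$ in Theorem 2 are very small, and we have not optimized them. The losses in that theorem are not those of a linear model. The threshold for linear models under independent sampling remains open.

## References

[1] D. Cheng, S. Li, Y. Zhang. Weighted parallel SGD for distributed unbalanced-workload training system. arXiv:1708.04801.

[2] M. Zinkevich, M. Weimer, A. Smola, L. Li. Parallelized stochastic gradient descent. NeurIPS, 2010.

[3] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. NeurIPS, 2009.

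[4] F. Niu, B. Recht, C. Ré, S. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. NeurIPS, 2011.

[5] A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307.

[6] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

[7] H. R. Feyzmahdavian, M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522.

[8] Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.

[9] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics, 2020.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

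[11] J. Regatti et al. Distributed SGD generalizes well under asynchrony. Allerton Conference, 2019.

[12] X. Deng, L. Shen, S. Li, T. Sun, D. Li, D. Tao. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 2016.

[14] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[15] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[16] E. Kopecká, A. Paszkiewicz. Strange products of projections. Israel Journal of Mathematics, 2017.

## Appendix

In the proofs of Lemmas 2–4 we rescale so that $L=1$. We write $\varepsilon=\sqrt\lambda=\kappa^{-1/2}$ there.

### Proof of Lemma 1

Put
$$\Psi_n=\sum_{j\in\{n\}\cup J_n}\rho(e_{p(j)},e_n),\qquad\Phi_n=\|e_n\|+(\gamma+\delta)\eta L\,\Psi_n.$$
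Copies read at time $n+1$ contribute nothing to $\Psi_{n+1}$. Hence
$$\Psi_{n+1}=\sum_{j\in J_n}\rho(e_{p(j)},e_{n+1})\le\Psi_n-\rho(e_{p(n)},e_n)+\ell\rho(e_n,e_{n+1}).$$
Applying (6) with $x=e_{p(n)}$ and $y=e_n$ gives
$$\Phi_n-\Phi_{n+1}\ge\delta\eta\lambda\|e_n\|+\delta\eta L\bigl[\rho(e_{p(n)},e_n)+\ell\rho(e_n,e_{n+1})\bigr].\tag{11}$$
Since $\Phi_0=\|e_0\|$, this proves (7).

Now assume that the delays are at most $M$. Fix $t$ and put $\Delta=\Phi_t-\Phi_{t+T}$. By (11), some $n$ with $t\le n<t+\lceil1/(\eta\lambda)\rceil$ has $\delta\|e_n\|\le\Delta$.

Every $j\in\{n\}\cup J_n$ satisfies $j\le n+M<t+T$, and
$$\rho(e_{p(j)},e_n)\le\rho(e_{p(j)},e_j)+\sum_{n\le i<j}\rho(e_i,e_{i+1}).$$
A given $i$ occurs only for $j\in J_i$, hence at most $\ell$ times. So (11) gives $\delta\eta L\Psi_n\le\Delta$. Therefore
$$\Phi_{t+T}\le\Phi_n\le(1+\gamma+\delta)\Delta/\delta\le4\Delta/\delta.$$
This says that $(1+\delta/4)\Phi_{t+T}\le\Phi_t$, and (8) follows. ∎

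### Proof of Lemma 2

The case $x=0$ is immediate. Otherwise put $g=Hx$ and $\hat x=x/\|x\|$. Let $\hat z=y^+/\|y^+\|$, or $\hat z=\hat x$ if $y^+=0$. Then
$$\|y^+\|\le\|y\|-\eta\langle g,\hat z\rangle,\qquad\|\hat z-\hat x\|\le2\|y^+-x\|/\|x\|,\qquad\|g\|\le\|x\|.$$
We have $\langle g,x\rangle\ge\lambda\|x\|^2$ and $\langle g,x\rangle\ge\|g\|^2$. Thus $\langle g,\hat x\rangle$ is at least $\lambda\|x\|$ and, by taking the geometric mean, at least $\varepsilon\|g\|$. Averaging these two bounds,
$$\|y^+\|-\|y\|\le-\tfrac{\eta\lambda}2\|x\|-\tfrac\varepsilon2\|y^+-y\|+2\eta\|y^+-x\|.$$
The triangle inequality now gives
$$\|y^+\|-\|y\|+\tfrac{\eta\lambda}2\|y\|+\bigl(\tfrac\varepsilon2-2\eta\bigr)\|y^+-y\|\le\tfrac52\eta\|x-y\|.$$
By assumption, $\varepsilon/2-2\eta\ge3\ell\eta$. ∎

### Proof of Lemma 3

**The metric.** Only the triangle inequality needs proof. Write $m_{xy}=\min\{\|x\|,\|y\|\}$ and $m_0=\min\{m_{xy},\|z\|\}$. It follows from the two inequalities
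$$m_{xy}\angle(x,y)\le m_{xz}\angle(x,z)+m_{zy}\angle(z,y)+\pi(m_{xy}-m_0),$$
$$\bigl|\|x\|-\|y\|\bigr|+2(m_{xy}-m_0)\le\bigl|\|x\|-\|z\|\bigr|+\bigl|\|z\|-\|y\|\bigr|.$$
Since $\|x-y\|\ge2m_{xy}\sin(\angle(x,y)/2)$, we also have
$$\|x\|\,\angle(x,y)\le\rho(x,y)\le10\|x-y\|.\tag{12}$$

**Reduction.** Because $\gamma_*C<2$, we can fix $\delta\in(0,1/2)$ with
$$B:=(\gamma_*+3\delta)C<2\sqrt{1-\delta}.$$
The coefficient of $\rho(y,y^+)$ in (6) is at most $B\varepsilon$, and $\eta\le C\varepsilon$. From now on, $\varepsilon$ is sufficiently small in terms of $C$ alone.

The case $x=0$ is immediate, so by homogeneity let $\|x\|=1$. If $\|y\|<1/2$, the left side of (6) is at most $\eta(1+\lambda+10B\varepsilon)$. The right side is at least $4\gamma_*\eta>1.4\eta$, so (6) holds.

Assume that $\|y\|\ge1/2$. Put
$$g=Hx,\quad G=\|g\|\le1,\quad\hat y=y/\|y\|,\quad\theta=\angle(x,y),\quad R=\|y^+\|-\|y\|.$$
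Concavity of the square root gives $R\le-\eta\langle g,\hat y\rangle+\eta^2G^2$. Also $\tan\angle(y,y^+)\le\eta G/(\|y\|-\eta)$, so
$$\rho(y,y^+)\le\frac{\eta G}{1-2\eta}+8|R|.$$
Write $R+8B\varepsilon|R|=tR$, where $t=1\pm8B\varepsilon>0$. Since $\|y\|\le1+\rho(x,y)$, the left side of (6) is at most $t\eta E+\eta\lambda\rho(x,y)$, where
$$E=-\langle g,\hat y\rangle+\eta G^2+B'\varepsilon G+\delta'\varepsilon^2,\qquad B'=\frac B{t(1-2\eta)},\qquad\delta'=\frac\delta t.$$
By (12), $\theta\le\rho(x,y)$. It therefore suffices to prove $E\le(\gamma_*+\delta/2)\theta$.

**The case $\theta\ge1/10$.** Since $\|g-x/2\|\le1/2$,
$$-\langle g,\hat y\rangle\le(1-\cos\theta)/2\le\gamma_*\theta.$$
The other terms of $E$ are $O(\varepsilon)$, so their sum is at most $\delta\theta/2$.

**The case $\theta<1/10$.** From $(H-\lambda I)(I-H)\succeq0$ we get $\langle g,x\rangle\ge(G^2+\varepsilon^2)/(1+\lambda)$. Since $\|\hat y-x\|\le\theta$,
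$$E\le G\theta-\Lambda,\qquad\Lambda=\frac{G^2+\varepsilon^2}{1+\lambda}-\eta G^2-B'\varepsilon G-\delta'\varepsilon^2.$$
View $\Lambda$ as a quadratic form in $(G,\varepsilon)$. Its coefficients tend to those of $G^2-B\varepsilon G+(1-\delta)\varepsilon^2$, which is positive definite. Hence $\Lambda\ge0$.

If $G\le1/3$, then $E\le\theta/3\le\gamma_*\theta$. If $G>1/3$, then $\Lambda\ge G^2/2$, and $E\le G(\theta-G/2)<0$. ∎

### Proof of Corollary 1

Let $w'$ be a run with samples $i'_n=i_{n+T_0}$ and the same starting point as $w$. Then $e_n=w_{n+T_0}-w_n'$ satisfies (5) for $n\ge n_0$. The delays are bounded, and $\Phi_{n_0}$ takes finitely many values. The proof of Lemma 1 therefore bounds $\|e_n\|$ by a deterministic, geometrically decaying sequence.

The laws of $w_{j+tT_0}$ thus form a Cauchy sequence with geometrically decaying increments. By Theorem 1, the limit does not depend on $w_0$. ∎

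### Proof of Lemma 4

**Multipliers.** Identify $\mathbb R^2$ with $\mathbb C$. Call $z$ *admissible* if $|z-\frac{1+\lambda}2|<\frac{1-\lambda}2$, that is, if
$$|z|^2+\lambda<(1+\lambda)\operatorname{Re}z.\tag{13}$$
For admissible $z$ and $v\ne0$, the real-linear map
$$H\xi=\tfrac{1+\lambda}2\,\xi+\bigl(z-\tfrac{1+\lambda}2\bigr)\frac v{\bar v}\,\bar\xi$$
is symmetric, has spectrum in $(\lambda,1)$, and satisfies $Hv=zv$. It suffices to assign a point and an admissible multiplier to each label.

Write $\theta=\theta_*$ and $\mu=\ell\eta=C\varepsilon$. All estimates below are uniform in $k$ as $\varepsilon\to0$, because $\eta\le C\varepsilon$. Since $C\gamma_*>2$, we can fix $t\in(0,1)$ such that $\Gamma=(t-\cos\theta)/2$ satisfies $C\Gamma/\theta>2$. Define
$$z_{\rm s}=\tfrac12(1-te^{\mathrm i\theta}),\qquad x=e^{-\mathrm i\theta/2},\qquad y=\bar x+\mu z_{\rm s}x,\qquad a=x-2\eta\lambda\bar y.$$
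For small $\varepsilon$, both $z_{\rm s}$ and $2\lambda$ are admissible.

We have $y=\bar x(1+\mu z_{\rm s}e^{-\mathrm i\theta})$ and $\operatorname{Re}(z_{\rm s}e^{-\mathrm i\theta})=-\Gamma$. So $\omega=\log(y/a)$ satisfies
$$\operatorname{Re}\omega=-\mu\Gamma+O(\varepsilon^2),\qquad\operatorname{Im}\omega=\theta+O(\varepsilon).$$
For $N\in\{P-1,P\}$, define $z_N$ by $1-\eta z_N=e^{\omega/N}$. Since $1/N=(1+o(1))\eta\varepsilon/\theta$, we have $z_N=-\omega/(\eta N)+O(\eta\varepsilon^2)$. Hence
$$\operatorname{Re}z_N=(C\Gamma/\theta+o(1))\varepsilon^2,\qquad|z_N|^2+\lambda=(2+o(1))\varepsilon^2.$$
By (13), $z_N$ is admissible.

**The cycle.** In an even round, take $N=P-1$ and make the following assignment.

| Position in the round | Point | Multiplier |
|---|---|---|
| $0$ | $x$ | $z_{\rm s}$ |
| $1\le j\le N$ | $ae^{(j-1)\omega/N}$ | $z_N$ |
| $N+1$ | $y$ | $2\lambda$ |

In an odd round, take $N=P$ and conjugate all points and multipliers.

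In an even round, the fast updates after the first carry $a$ to $y$. The slow updates then give $y-\mu z_{\rm s}x=\bar x$. The next fast update uses the gradient read at $y$, and gives $\bar x-2\eta\lambda y=\bar a$. These are the first two points of the odd round. By conjugation, the odd round returns to $x$ and then to $a$.

**The start.** Put $v_\star=a+\eta z_{\rm s}x$, with the admissible multiplier $z_{\rm s}x/v_\star=z_{\rm s}(1+O(\eta))$. Every initial gradient then equals $z_{\rm s}x$. So the first update lands on $a$, and the slow workers hold the required gradient.

All iterates have modulus $1+O(\varepsilon)$ and argument at most $\theta_*/2+O(\varepsilon)$ in absolute value. Finally, $\cos(\theta_*/2)=0.394\ldots>1/3$. ∎

### Proof of Lemma 5

Put $b=\ell(1-q)$ and $Q_i=q^{P_i-1}$. Let $x_i,a_i,y_i$ be the values of $U$ at positions $(i,0)$, $(i,1)$ and $(i,P_i)$. Then
$$y_i=Q_ia_i+\xi_i',\qquad x_{i+1}=y_i-bx_i+\xi_i'',\qquad a_{i+1}=qy_i-bx_i+\xi_i''+\xi_i'''.\tag{14}$$
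Here $\xi_i'$ combines $P_i-1$ inputs with coefficients $1,q,\dots,q^{P_i-2}$. The term $\xi_i''$ is the sum of the $\ell$ slow inputs, and $\xi_i'''$ is the first input of the next round.

**(a)** In the maximum norm, the linear part of $(x_i,a_i)\mapsto(x_{i+1},a_{i+1})$ has norm at most $b+Q_i<1$. Every other value in round $i$ is a bounded combination of $x_i$, $a_i$ and the inputs of that round. This proves (a).

**(b)** Put $V=1/(1-q^2)$. Write $\mathbb Ex_i^2=V+X$, $\mathbb Ea_i^2=V+A$ and $\mathbb Ex_ia_i=Y$. At position $(i,j)$ with $j\ge1$, the variance is $V+q^{2(j-1)}A$. By (14), with $Q=Q_i$, the values in the next round are
$$\begin{aligned}
X'&=b^2(V+X)+\ell-2bQY+Q^2A,\\
A'&=b^2(V+X)+\ell-2qbQY+q^2Q^2A,\\
Y'&=b^2(V+X)+\ell-(1+q)bQY+q(V+Q^2A).
\end{aligned}\tag{15}$$
By the contraction in (a), these triples converge to $(X_0,A_0,Y_0)$ along even rounds and to $(X_1,A_1,Y_1)$ along odd rounds. The limits are the unique solution of the six equations obtained from (15) with $Q_0=q^{P-1}$ and $Q_1=q^P$. Thus $\Sigma_\alpha$ consists of the variances at times with label $\alpha$, together with one limit if $\alpha\ne\star$.

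Now regard $q$ as a variable. By convexity, the inequality $\ell(1-q)+q^{P-1}<1$ persists as $q$ increases towards $1$. All the variances and limits are rational functions of $q$ with rational coefficients. Since the given $q$ is transcendental, it suffices to show that these functions are distinct.

*Two finite times.* The function $\mathbb EU_n^2$ is a polynomial with value $n$ at $q=1$. So different times give different polynomials.

*A finite time and a limit.* With $T_0=2P+1+2\ell$, we have $p(n+T_0)=p(n)+T_0$ for $n\ge1$. The coefficient of $\xi_j$ in $U_n$ therefore equals that of $\xi_{j+T_0}$ in $U_{n+T_0}$. Hence $\mathbb EU_{n+T_0}^2\ge\mathbb EU_n^2$. Each limit thus dominates variances with arbitrarily large $n$, and is unbounded as $q\uparrow1$. It is not a polynomial.

*Two limits.* Expand in Laurent series at $q=0$. Let $\nu$ be the least order of the six unknowns, and put
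$$X_*=\frac{b^2V+\ell}{1-b^2}.$$
This has order $0$ if $\ell\ge2$ and order $-1$ if $\ell=1$. By (15),
$$X_1-X_*=b^2(X_0-X_*)+O(q^{P-1+\nu}),$$
and the same holds with the indices exchanged. Since $1-b^4$ has order at most $1$ and $P\ge3$, we obtain $X_i=X_*+O(q^{\nu+1})$. Also,
$$A_i=X_i+O(q^{\nu+1}),\qquad Y_i=X_i+qV+O(q^{\nu+1}).$$
It follows that $\nu$ is the order of $X_*$, and that all six unknowns equal $X_*(1+O(q))$.

Put $W=2\ell q^{P-1}X_*$. Subtracting equations in (15) gives, each up to a factor $1+O(q)$,
$$A_0-X_0\sim qW,\qquad A_1-X_1\sim W,\qquad(1+b^2)(X_1-X_0)\sim-W.$$
So the differences of $A_0$, $X_1$ and $A_1$ from $X_0$ have leading terms
$$qW,\qquad-\frac{W}{1+\ell^2},\qquad\frac{\ell^2W}{1+\ell^2}.$$
Hence $X_0,X_1,A_0,A_1$ are distinct, and all have order $\nu$. For $j\ge2$, the two functions $q^{2(j-1)}A_0$ and $q^{2(j-1)}A_1$ are distinct and have order $\nu+2(j-1)$. Thus all the limits are distinct. ∎

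### Proof of Theorem 2

**Parameters.** Choose $L'\le L$ with $\ell\eta L'\sqrt{L'/\lambda}=C$. Then $(L'/\lambda)^{3/2}=C/(\ell\eta\lambda)\ge\kappa$. A dataset satisfying (2) with $L'$ also satisfies it with $L$. We may therefore assume that $\ell\eta L\sqrt\kappa=C$, with $\kappa$ large.

Take $P$, $v_\alpha$, $H_\alpha$ and $v_n^\circ$ from Lemma 4. Since $\theta_*/C<0.43$, the maximum delay $P+\ell$ is at most $\ell\kappa$.

Choose $h\in(L/3,2L/3)\subset(\lambda,L)$ such that $q=1-\eta h$ is transcendental. Then
$$\ell(1-q)+q^{P-1}\le C/\sqrt\kappa+e^{-\theta_*\sqrt\kappa/3}<1,$$
so Lemma 5 applies. There are thus $r>0$ and smooth functions $\chi_\alpha:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_\alpha=1$ within distance $3r$ of $\Sigma_\alpha$.

**Planar functions.** Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For large $R$ and $v\in\mathbb R^2$, put $\zeta(v)=\zeta_0(\log\|v\|/\log R)$, with $\zeta(0)=1$. Then
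$$\|v\|\,\|\nabla\zeta(v)\|+\|v\|^2\|\nabla^2\zeta(v)\|=O(1/\log R).$$
With $B_\alpha=H_\alpha-hI$, define
$$\psi_\alpha(v)=\tfrac12\zeta(v/2)\langle B_\alpha v,v\rangle-\tfrac12\zeta\bigl(4R(v-v_\alpha)\bigr)\langle B_\alpha(v-v_\alpha),v-v_\alpha\rangle.$$
The second cutoff is supported in the disc $\|v-v_\alpha\|\le1/4$. This disc avoids $0$, and the first cutoff equals $1$ on it. So $\psi_\alpha$ is smooth and compactly supported, and:

- $\psi_\alpha(0)=0$ and $\nabla\psi_\alpha(0)=0$;
- $\nabla\psi_\alpha(v)=B_\alpha v_\alpha$ when $\|v-v_\alpha\|\le1/(4R)$;
- $\nabla^2\psi_\alpha(v)=t(v)B_\alpha+O(1/\log R)$, with $t(v)\in[0,1]$.

Convex combinations of $hI$ and $H_\alpha$ have spectrum in a fixed compact subset of $(\lambda,L)$. Fix $R$ so large that the same is true of $hI+\chi\nabla^2\psi_\alpha(v)$, for all $\alpha$, $v$ and $\chi\in[0,1]$.

**The dataset.** Write $w=(u,v)\in\mathbb R^{d-2}\times\mathbb R^2$. For $s>0$ and $\sigma\in\{\pm1\}^{d-2}$, put
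$$c(w)=\frac h2\|w\|^2+s^2\sum_\alpha\chi_\alpha\!\left(\frac{\|u\|^2}{\eta^2}\right)\psi_\alpha\!\left(\frac vs\right),\qquad c^\sigma(w)=c(w)-\frac{\langle\sigma,u\rangle}{\sqrt{d-2}}.$$
The $vv$ block of $\nabla^2c$ has the form just considered. The $uu$ block is $hI+O(s^2)$, and the mixed block is $O(s)$. These operator-norm bounds do not depend on $d$, because $\|u\|$ is bounded on the supports of the $\chi_\alpha$. So we can fix $s$, independently of $d$, such that (2) holds.

The losses $c^\sigma$ average to $c$, their gradient noise has norm $1$, and $\nabla c(0)=0$. Let $\mathbf n$ be the direction of the first coordinate of $v$.

**The runs.** Let $\sigma_n$ be the sample used in update $n$. Let $u_n^\circ$ solve (10) with $u_0^\circ=0$ and inputs $\eta\sigma_n/\sqrt{d-2}$. Since $\nabla c(u,0)=(hu,0)$, the run from $0$ is $(u_n^\circ,0)$. This proves (a).

The quantity $\|u_n^\circ\|^2/\eta^2$ is the average of $d-2$ independent copies of the variable $U_n^2\in[0,K_0^2]$ of Lemma 5(b). By Hoeffding's inequality, the event
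$$\bigl|\|u_n^\circ\|^2/\eta^2-\mathbb EU_n^2\bigr|\le r\quad\text{for all }n\le N\tag{16}$$
fails with probability at most $2N\exp(-2r^2(d-2)/K_0^4)$. For small $\beta$ and all $d\ge3$, this is at most $2Ne^{-\beta d}$.

Let $\mathcal B$ be the ball of radius $\beta$ about $(0,sv_\star)$, and write $w_0=(0,sv_\star)+\Delta_0$. Let $\Delta_n$ solve (10) with no inputs, so that $\|\Delta_n\|\le K_0\beta$. Consider
$$\tilde w_n=(u_n^\circ,sv_n^\circ)+\Delta_n.$$
Since $\|u_n^\circ\|\le\eta K_0$, we can take $\beta$ small, independently of $d$, so that the following holds on the event (16). At every read time $n\le N$ with label $\alpha$, the point $\tilde w_n=(u,v)$ satisfies
$$\operatorname{dist}(\|u\|^2/\eta^2,\Sigma_\alpha)\le2r,\qquad\|v/s-v_\alpha\|\le1/(4R).$$
At such a point,
$$\nabla c(\tilde w_n)=h\tilde w_n+(0,sB_\alpha v_\alpha)=(hu_n^\circ,\,sH_\alpha v_\alpha)+h\Delta_n.$$
By induction, $w_n=\tilde w_n$ for all $n\le N$. If also $K_0\beta\le s/12$, then $\langle w_n,\mathbf n\rangle\ge s/4$. This proves (b), with $\epsilon=s/4$.

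Finally, $\nabla c^\sigma(w)-hw$ is bounded uniformly in $w$, $\sigma$ and $d$. Every run therefore solves (10) with bounded inputs, and Lemma 5(a) gives (c). ∎

### Proofs of Deductions 1 and 2

Deduction 1 follows from (8) and the triangle inequality.

For Deduction 2, use $\frac\lambda2\|w\|^2\le c(w)-\min c\le\frac L2\|w\|^2$. From $w_0=0$, the outputs of the servers are independent, centered and bounded by $K$. This gives the upper bound.

From $w_0\in\mathcal B$, Theorem 2 gives
$$\langle\mathbb Ew_n,\mathbf n\rangle\ge\epsilon-2n(K+\epsilon)e^{-\beta d}\ge\epsilon/2$$
for $n\le e^{\beta d/2}$ and large $d$. The same holds for every fixed convex combination of such iterates. Hence $\mathbb E\|\hat w\|^2\ge\epsilon^2/4$. ∎

### Proof of Lemma 6

Put $g_n=H_ne_{p(n)}$ and $r=1-\eta\lambda$. Polarizing the quadratic form of $H_n$ gives
$$2\langle g_n,e_n\rangle\ge\|g_n\|^2/L+\lambda\|e_n\|^2-L\|e_n-e_{p(n)}\|^2.$$
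Therefore
$$\|e_{n+1}\|^2\le r\|e_n\|^2-\frac\eta L(1-\eta L)\|g_n\|^2+\eta^3LM\sum_{p(n)\le i<n}\|g_i\|^2.$$
Multiply by $r^{-n-1}$ and sum over $n<N$. Each $i$ occurs in at most $\ell$ of the inner sums, always with $n\le i+M$. So the total coefficient of $r^{-i-1}\|g_i\|^2$ is at most
$$-\frac\eta L\bigl[1-\eta L-(\eta L)^2\ell Mr^{-M}\bigr].$$
The assumptions give $\eta L\le1/2$ and $\eta\lambda M\le1/2$, so $r^{-M}\le2$. The bracket is therefore nonnegative, and $r^{-N}\|e_N\|^2\le\|e_0\|^2$. ∎

### Proof of Deduction 3

For the first claim, use Theorem 1(i) if $\kappa_M=\kappa$, and Lemma 6 otherwise. For the second, apply Theorem 2 with $C=6$ and with $\lambda$ replaced by $L/\kappa_M\ge\lambda$. The resulting losses satisfy (2), and the delays are at most $(k-1)\kappa_M\le M$. ∎
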